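# How Tight Is the O(m) Suspension Bound for Write-only Tasks under Global EDF?

Claude

*Autonomous unpublished manuscript*

## Abstract

A write-only task computes, suspends for a write, and computes again. Suppose that every task in an implicit-deadline sporadic system performs at least a fraction $\alpha\in(0,1)$ of its computation before its write. A test of Tong and Liu then guarantees all deadlines under global EDF on $m$ processors if $U_{sum}\le m-(m-1)U_{max}-c\,mV_{max}$ with $c=1/\alpha$, where $V_{max}$ is the largest suspension ratio. We ask how far the coefficient $c$ can be lowered.

For harmonic periods, we show that $c=1+1/\lfloor 1/(1-\alpha)\rfloor$ suffices. We construct task systems showing that this value is optimal on one processor for every $\alpha$, and on any number of processors in the limit $\alpha\to0$. For arbitrary periods, we prove that the optimal coefficient has left limit $1/\alpha$ at $\alpha$ if and only if $m=1$ and $\alpha\in\{1/2,2/3,3/4,\dots\}$. In every other case a smaller coefficient is safe, although our proof does not give its value.

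## 1. Introduction

An embedded application that writes to a device leaves its processor while the write is in progress. If no other job is ready, that capacity is lost, and a hard real-time system must reserve spare utilization to cover it.

One might hope that the reserve need only cover the task with the largest suspension ratio. Consider, however, two tasks on one processor under earliest-deadline-first (EDF) scheduling. Task $\tau_1$ has period 40; it computes for 4, writes for 4, and computes for 12. Task $\tau_2$ has period 20; it computes for 3, writes for 2, and computes for 7. The total utilization is 0.9 and both suspension ratios are 0.1. Release $\tau_1$ at time 0 and $\tau_2$ at times 1 and 21. The processor idles in $[14,18)$ and $[33,35)$, and the job due at 41 finishes at 42. The losses of different tasks can therefore accumulate.

Tong and Liu [1] bounded this accumulation under global EDF (GEDF). They charge a task $mV_i/\alpha_i$ for suspending, where $V_i$ is its suspension ratio and $\alpha_i$ is the fraction of its computation that precedes the write. Only the largest per-task charge is paid, so the loss does not grow with the number of tasks. In this paper, we study whether the factor $1/\alpha_i$ is needed.

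**Overview.** Chen et al. [2] survey the analysis of self-suspending tasks. On multiprocessors, Liu and Anderson gave an $O(m)$ analysis for soft real-time systems [3] and pseudo-polynomial tests for hard real-time systems [4]. Later EDF analyses [5, 6, 7] address one processor. Negative results include hardness and speedup lower bounds [8, 9] and counterexamples to published tests [10, 11]. For synchronous periodic tasks with harmonic periods on one processor, a reserve of $V_{max}$ suffices under rate-monotonic scheduling [12]. We know of no earlier result on the optimality of the coefficient in [1].

Our upper bounds use two existing ideas: extending an overloaded interval backward, as in Baker [13], and comparing with a processor-share schedule, as in Devi [14] and in [1].

**Contributions.** Let $c_m(\alpha)$ be the optimal coefficient of $mV_{max}$ when all $\alpha_i\ge\alpha$, and let $c_m^H(\alpha)$ be the same quantity for harmonic periods (Definition 2). The test of [1] gives $c_m(\alpha)\le1/\alpha$. With $h=\lfloor1/(1-\alpha)\rfloor$, we prove the following for $0<\alpha<1$.

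- On one processor, $c_1^H(\alpha)=1+1/h$ exactly (Theorem 3).
- For $m\ge2$, we have $1+1/(m+h)\le c_m^H(\alpha)\le1+1/h$, and $c_m^H(\alpha)\to2$ as $\alpha\to0$ (Theorem 4).
- For arbitrary periods, $\lim_{\alpha'\uparrow\alpha}c_m(\alpha')=1/\alpha$ if and only if $m=1$ and $1/(1-\alpha)$ is an integer (Theorem 5).

Thus the suspension term of [1] cannot be reduced by any universal constant factor, even if all tasks have the same $\alpha_i$ and it is close to $1/2$. Yet it is tight only at a discrete set of values, determined by the arithmetic of the periods.

**Organization.** Sec. 2 gives the model. Sec. 3 presents the test for harmonic periods and the lower-bound constructions. Sec. 4 treats arbitrary periods. Sec. 5 concludes.

## 2. System Model

**Write-only task model.** A task $\tau_i=(C_{i,1},W_i,C_{i,2},T_i)$ releases jobs at least $T_i$ apart. Each job computes for $C_{i,1}>0$, suspends for at most $W_i\ge0$, and computes for $C_{i,2}>0$. Its deadline is $T_i$ after its release. Let

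$$C_i=C_{i,1}+C_{i,2},\qquad U_i=C_i/T_i,\qquad V_i=W_i/T_i,\qquad \alpha_i=C_{i,1}/C_i .$$

We call $\alpha_i$ the *split* of $\tau_i$. Let $U_{sum}=\sum_iU_i$, $U_{max}=\max_iU_i$ and $V_{max}=\max_iV_i$. We assume $V_{max}>0$.

A job $J$ has release time $r_J$, deadline $d_J$ and *window* $[r_J,d_J)$. We write $U_J$ and $T_J$ for the parameters of its task.

**Definition 1.** A system is *harmonic* if $T_i\le T_j$ implies that $T_j/T_i$ is an integer. Releases may still be sporadic.

**Scheduling algorithm.** GEDF runs the $m$ ready jobs with the earliest deadlines on $m$ identical processors, and breaks ties by task index. Our constructions have ties only between identical jobs. Their parameters are rational, so after scaling they are valid in the discrete-time model of [1].

Let $H$ be a set of jobs containing $J$ and all jobs of higher priority. Consider an interval that ends no later than the first missed deadline, throughout which $J$ is released and unfinished. Suppose that $J$ computes for time $e$ and suspends for time $s$ in it. At all other times in the interval, every processor runs a job of $H$. Hence

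$$\text{processor time in the interval not spent on }H\ \le\ (m-1)e+ms. \tag{1}$$

**The suspension coefficient.** The test of [1] uses $\delta_i=W_i/C_{i,1}$. Since $U_i\delta_i=V_i/\alpha_i$, it can be stated as follows.

**Theorem 1** [1]**.** *GEDF meets all deadlines if $U_i+V_i/\alpha_i<1$ for all $i$ and*
$$U_{sum}\le m-\max_i\big((m-1)U_i+mV_i/\alpha_i\big).$$

The term $(m-1)U_i$ is already present without suspensions [15]. We keep it and optimize the other term.

**Definition 2.** Let $0<\alpha<1$. A number $c$ is *safe* for $(m,\alpha)$ if GEDF meets all deadlines in every system with all splits at least $\alpha$ and

$$U_{sum}\le m-(m-1)U_{max}-c\,mV_{max}. \tag{2}$$

Let $c_m(\alpha)$ be the infimum of the safe numbers. Define $c_m^H(\alpha)$ in the same way for harmonic systems.

Both functions are nonincreasing in $\alpha$, and Theorem 1 gives $c_m^H(\alpha)\le c_m(\alpha)\le1/\alpha$. Throughout,

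$$\beta=1-\alpha,\qquad h=\lfloor1/\beta\rfloor,\qquad c_m(\alpha-)=\lim_{\alpha'\uparrow\alpha}c_m(\alpha').$$

## 3. Supporting Write-only Applications with Harmonic Periods

We first derive a schedulability test and then construct systems that limit any further improvement.

### 3.1 Scheduling Analysis

Let $h_i=\lfloor C_i/C_{i,2}\rfloor$ and $\sigma=m-U_{sum}$.

**Lemma 1.** *If a harmonic system satisfies $(m-1)U_i+m(1+1/h_i)V_i\le\sigma$ for every $i$, then it misses no deadline under GEDF.*

*Proof.* Suppose that $D$ is the first missed deadline, and discard all jobs with later deadlines. Let $R(x)$ be the computation unfinished at time $D-x$, including that of jobs not yet released. Call a task period $T$ *overloaded* if $R(T)>U_{sum}T$.

Let $\tau_j$ miss its deadline at $D$. By (1), the idle processor time in $[D-T_j,D)$ is at most $(m-1)C_j+mW_j\le\sigma T_j$. Since $R(0)>0$, the period $T_j$ is overloaded.

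Let $T$ be the largest overloaded period. Some task $\tau_i$ has more than $U_iT$ unfinished computation at $D-T$, and its unfinished jobs have deadlines in $(D-T,D]$. If $T_i\le T$, there are at most $T/T_i$ such jobs, which is impossible. Hence $T_i=pT$ for an integer $p\ge2$, and there is exactly one such job $J$.

Job $J$ is released and unfinished throughout $I=[D-T_i,D-T)$. It computes for less than $C_i-U_iT=U_i|I|$ in $I$. If it suspends in $I$, then its unfinished computation at $D-T$ is at most $C_{i,2}$. In that case $C_{i,2}>C_i/p$, so $p\ge h_i+1$ and

$$W_i=\frac{p}{p-1}V_i|I|\le(1+1/h_i)V_i|I| .$$

In either case, (1) bounds the idle processor time in $I$ by $\sigma|I|$. Thus $R(T_i)\ge R(T)+U_{sum}|I|>U_{sum}T_i$, contrary to the choice of $T$. ∎

This gives the following test.

**Theorem 2.** *GEDF meets all deadlines of a harmonic write-only system if*
$$U_{sum}\le m-\max_i\big((m-1)U_i+m(1+1/h_i)V_i\big).$$
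*In particular, $c_m^H(\alpha)\le1+1/h$.*

With $h_i$ replaced by 1, the proof needs only $p\ge2$. The coefficient 2 therefore covers every suspension pattern with harmonic periods, including the read-write tasks of [1] without any change of I/O placement. If the late job has only suspension left, then $R(0)$ may be zero, but the first idle-time bound is strict because $V_j>0$.

### 3.2 A Matching Lower Bound on One Processor

We use a chain of tasks whose periods decrease geometrically and whose utilizations increase geometrically. The last job of each task idles the processor for its whole write. Its second phase then delays the last job of the next task.

Let $\alpha$ be rational, let $k=h+1$, and let $\eta=\beta-1/k$. Then $0<\eta<1/k$. Fix an integer $N\ge1$ and a rational $q>0$ with

$$(k+3)q<\min\{\eta,\ 1/k-\eta\}. \tag{3}$$

Put $\rho_j=q^{N-j}$ for $-1\le j\le N$, and let $\varepsilon=\rho_{-1}$. Choose $0\le v\le\varepsilon$ and $0<\xi\le\varepsilon$ with $N\xi<1$. For $0\le j\le N$, task $\tau_j$ has

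$$T_j=k^{N-j},\qquad U_j=\rho_j-\rho_{j-1}=(1-q)\rho_j,\qquad V_j=v,\qquad\alpha_j=\alpha .$$

Thus $U_{sum}=1-\varepsilon$. Every write takes its full length. Let $S_j=v\sum_{i\ge j}T_i$.

**Definition 3.** *Instance $(j,b)$* contains only the tasks $\tau_j,\dots,\tau_N$. Task $\tau_i$ releases $T_j/T_i$ jobs periodically, starting at time $(i-j)\xi$. The first phase of the single job of $\tau_j$ is lengthened by $b$.

**Lemma 2.** *Let $0\le b\le kq\rho_jT_j$. Under EDF on one processor, instance $(j,b)$ leaves the processor idle for exactly $S_j$ before its last job finishes. That job therefore finishes at time $b+(1-\rho_{j-1})T_j+S_j$.*

*Proof.* We use downward induction on $j$. For $j=N$ there is one job and the claim is immediate.

Let $j<N$, let $J$ be the job of $\tau_j$, and put $Z=\rho_jT_j$. Each of $\xi$, $vT_j$ and $S_{j+1}$ is at most $qZ$. Divide $[\xi,\xi+T_j)$ into $k$ frames of length $T_{j+1}$, and let $t$ be the start of the last frame.

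The jobs of $\tau_{j+1},\dots,\tau_N$ released in one frame form a copy of instance $(j+1,0)$. In the first $k-1$ frames they all have priority over $J$. By induction, they finish within their frame and leave $Z/k$ of it free. This free time includes a final interval of length $Z/k-S_{j+1}>0$.

The total free time before $t$ exceeds the lengthened first phase of $J$ by

$$y=\xi+\frac{k-1}{k}Z-b-\alpha(1-q)Z=(\eta+\alpha q)Z+\xi-b .$$

By (3),

$$vT_j\le(\eta-kq)Z\le y\le(\eta+2q)Z<Z/k-S_{j+1}.$$

So the first phase ends at $t-y$, inside the final free interval before $t$. The write also lies inside this interval, and the processor idles throughout it.

At time $t$, the unfinished part of the second phase is $b'=\beta(1-q)Z-(y-vT_j)$. We have

$$0<(1/k-3q)Z\le b'\le Z=kq\rho_{j+1}T_{j+1}.$$

Thus the write is the only idle time before $t$.

The deadline of $J$ is $T_j$, and that of the last job of $\tau_{j+1}$ is $T_j+\xi$. No other deadline lies between them. From time $t$ on, the rest of $J$ therefore acts as an extension of that job's first phase, and the schedule is that of instance $(j+1,b')$. The total idle time is $vT_j+S_{j+1}=S_j$. ∎

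**Theorem 3.** *For every $\alpha\in(0,1)$, we have $c_1^H(\alpha)=1+1/h$.*

*Proof.* Theorem 2 gives the upper bound. For the lower bound we may assume that $\alpha$ is rational, since increasing it slightly does not change $h$.

Let $c$ be rational with $1\le c<1+1/h=\sum_{j\ge0}k^{-j}$. Choose $N$ with $\sum_{j=0}^Nk^{-j}>c$, and set $v=\varepsilon/c$. Then (2) holds with equality. By Lemma 2, instance $(0,0)$ finishes at

$$T_0+vT_0\Big(\sum_{j=0}^Nk^{-j}-c\Big).$$

For small $\xi$, this exceeds the latest deadline $T_0+N\xi$. ∎

### 3.3 Lower Bounds on Multiprocessors

**Lemma 3.** *For every $m$ and every $c<2$, we have $c_m^H(\alpha)\ge c$ for all sufficiently small $\alpha$.*

*Proof.* Choose a rational $c'$ with $\max\{1,c\}<c'<2$, and choose $N$ with $\sum_{j=0}^N2^{-j}>c'$. Take instance $(0,0)$ with $k=2$, $q=1/25$ and $v=\varepsilon/c'$.

Replace $\tau_j$ by a group of $n$ identical tasks with the same period, releases and suspension ratio. Each has utilization $U_j/n$ and split $\alpha<v$. The last job of each task writes for $vT_j$, and all other writes have length zero. Take $\xi$ shorter than every first phase.

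We first use one processor. Put $Z=\rho_jT_j$. We show inductively that, when the last jobs of group $j$ are released, at most $2qZ$ previously released computation remains, and none of it will suspend again. This holds for $j=0$.

Let $j<N$. The jobs of later groups released in the next $\xi+T_{j+1}$ time units do not suspend, and they have priority over all last jobs. Splits are irrelevant for jobs that do not suspend, so Lemma 2 applies to them with $v=0$ and split $1/4$. They leave free only the initial $\xi$ time units and one final interval of length $Z/2$.

In that interval, the old computation runs first, followed by the $n$ first phases of group $j$. The processor then idles until the first write ends, which takes at least $(v-\alpha)T_j$. All $n$ writes end inside the interval, because

$$2qZ+\alpha T_j+vT_j\le4qZ<Z/2.$$

At most $Z=2q\rho_{j+1}T_{j+1}$ computation remains, which completes the induction. Group $N$ causes idle time in the same way, with no later groups present.

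The idle time before the last completion is thus at least $(v-\alpha)\sum_jT_j$. For small $\alpha$ and $\xi$ this exceeds $\varepsilon T_0+N\xi$, so a deadline is missed. The bound needed on $\alpha$ does not depend on $n$.

Now take $m$ copies of every task on $m$ processors. Blocks of $m$ identical jobs with consecutive priorities run in lockstep, so a deadline is still missed. Here $U_{sum}=m-c'mv$ and $U_{max}\le1/n$. Hence (2) holds for large $n$. ∎

**Lemma 4.** *For $m\ge2$ and $\alpha\in(0,1)$, we have $c_m^H(\alpha)\ge1+1/(m+h)$.*

*Proof.* Again assume that $\alpha$ is rational and let $k=h+1$, so that $k-2<\alpha k<k-1$. Fix a rational $c$ with $1\le c<1+1/(m+h)$. Put $u=1/4$, take a small rational $v>0$, and let $f=1-u-cv$.

Tasks $A$ and $B$ have utilization $u$, suspension ratio $v$, and periods $k$ and 1, respectively. Add non-suspending *filler* tasks with period 1, individual utilization $\xi\ll v$, and total utilization $mf-u$. All splits are $\alpha$, and (2) holds with equality.

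Release $A$ at $-\xi$ and the fillers at $0,\dots,k-1$. Release $B$ at $z-\xi$ for $z=0,\dots,k-2$, and at $k-1+\xi$. All writes take their full length.

In $[z,z+1)$ with $z\le k-2$, the job of $B$ and the fillers have priority over $A$. That job of $B$ finishes before $z+1/2$, when more than $m$ fillers still remain. So $A$ is blocked until fewer than $m$ fillers remain, which happens at $z+f+O(\xi)$. It is then offered a gap of length $g=u+cv+O(\xi)$ ending at $z+1$.

For small $v$ and $\xi$, we have $(k-2)g<\alpha ku$ and $\alpha ku+kv<(k-1)g$, with margins independent of $\xi$. Hence the write of $A$ lies inside the last of these gaps. At time $k-1$, its remaining computation is

$$ku-(k-1)g+kv+O(\xi)=u+\big(k-(k-1)c\big)v+O(\xi).$$

In the last period, $A$ has the highest priority and $B$ the lowest. Job $A$ finishes while more than $m$ fillers remain. So $B$ is blocked for $f+(k-(k-1)c)v/m+O(\xi)$, after which it needs time $u+v$. Its response time is at least

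$$1+\frac vm\big((m+k)-(m+k-1)c\big)-O(\xi),$$

which exceeds 1 for small $\xi$. ∎

Lemmas 3 and 4, with Theorem 2, give the following.

**Theorem 4.** *For $m\ge2$ and $\alpha\in(0,1)$,*
$$1+\frac1{m+h}\le c_m^H(\alpha)\le1+\frac1h .$$
*Moreover, $c_m^H(\alpha)\to2$ as $\alpha\to0$.*

**Compared to the test of Tong and Liu.** Since $h_i+1>1/(1-\alpha_i)$, we have $1+1/h_i<1/\alpha_i$. Theorem 2 therefore dominates Theorem 1 on harmonic systems. The table includes the splits 0.9, 0.5 and 0.2 used in the experiments of [1].

| Split $\alpha$ | 0.9 | 0.6 | 0.5 | 0.49 | 0.2 |
|---|---|---|---|---|---|
| Coefficient in Theorem 1 | 1.11 | 1.67 | 2 | 2.04 | 5 |
| Coefficient in Theorem 2 | 1.1 | 1.5 | 1.5 | 2 | 2 |

## 4. Supporting Write-only Applications with Arbitrary Periods

The staircase $1+1/h$ meets the curve $1/\alpha$ as $\alpha$ rises to $1/2,2/3,3/4,\dots$. Non-harmonic periods might be expected to close the gaps between these points. We show that they cannot do so at any point.

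A system that nearly attains $1/\alpha$ must contain a long sequence of jobs, each of which keeps the schedule behind for the first $\alpha$ fraction of its window. Their tasks must release almost periodically throughout the sequence. In the limit we obtain divisibility conditions on the periods, and these determine the possible values of $\alpha$.

### 4.1 Lag-based Analysis

Fix $m$ and $\alpha$. In Secs. 4.1 and 4.2, assume that $c_m(\alpha-)=1/\alpha$.

Let $\theta$ tend to zero along a sequence, and put $c=1/\alpha-\theta^2$. For each $\theta$ there is a system that satisfies (2), has all splits at least $\alpha-\theta^2$, and misses a deadline. Let $D$ be its first missed deadline, and discard jobs with later deadlines. Put $\mu=mV_{max}$.

Write $J\preceq K$ if $J=K$ or $J$ has higher priority than $K$. Let $lag_J(t)$ be $U_J$ times the length of the window of $J$ before $t$, minus the computation that $J$ has performed by $t$. Define

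$$LAG_K(t)=\sum_{J\preceq K}lag_J(t).$$

For $t<D$, only jobs with $r_J<t<d_J$ can have nonzero lag.

**Definition 4.** The *unclaimed share* $X_K(x,t)$ is $\sum_iU_iz_i$, where $z_i$ is the length of the part of $[x,t)$ that lies in no window of a job $J\preceq K$ of $\tau_i$.

**Lemma 5.** *Let $J\preceq K$ be unfinished at $t\in(r_J,d_J]$. Let $\ell=t-r_J$, and let $s$ be the time for which $J$ has suspended before $t$. Then*

$$LAG_K(t)+X_K(r_J,t)+(m-1)\big[(U_{max}-U_J)\ell+lag_J(t)\big]\le LAG_K(r_J)+ms-c\mu\ell. \tag{4}$$

*Moreover $ms\le\mu T_J$, and if $s>0$, then*

$$lag_J(t)\le U_J\big(\ell-(\alpha-\theta^2)T_J\big). \tag{5}$$

*Proof.* In $[r_J,t)$, the jobs $\preceq K$ accrue a share of $U_{sum}\ell-X_K(r_J,t)$. By (1), they compute for at least $m\ell-(m-1)e-ms$, where $e=U_J\ell-lag_J(t)$. Subtracting and using (2) gives (4). The bound on $s$ follows from $s\le V_{max}T_J$. If $s>0$, the first phase is complete, which gives (5). ∎

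Apply (4) at $t=D$, with $J=K$ a job that misses its deadline. This gives $LAG_K(r_K)>(c-1)\mu T_K$, which exceeds $\theta\mu T_K$ for small $\theta$.

So there is an earliest time $t^*<D$ at which some job $K^*$ with $d_{K^*}>t^*$ has $LAG_{K^*}(t^*)\ge\theta\mu(d_{K^*}-t^*)$. Shift and scale time so that $t^*=0$ and $d_{K^*}=1$. By continuity, $LAG_{K^*}(0)=\theta\mu$ and

$$LAG_K(t)\le\theta\mu\max\{d_K-t,0\}\qquad\text{for all }K\text{ and all }t\le0. \tag{6}$$

### 4.2 The Structure of a Nearly Tight Schedule

Asymptotic notation refers to $\theta\to0$. Its constants may depend on $m$, on $\alpha$, and on the number of times the next lemma has been applied. They do not depend on the task system.

**Lemma 6.** *Suppose that $x\le0$, $d_K-x=O(1)$, and $LAG_K(x)\ge(\lambda-o(1))\theta\mu$ for a constant $\lambda\ge1$. Then there are a time $t\le x$ with $x-t=O(\theta)$ and a job $J\preceq K$ with the following properties.*

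1. *$T_J=O(1)$ and $t-r_J=\alpha T_J+O(\theta)$.*
2. *$LAG_J(r_J)\ge(m\lambda-o(1))\theta\mu$ and $T_J\ge m\lambda-o(1)$.*
3. *$\mu=O(U_J)$, and both $X_J(r_J,t)$ and $(m-1)(U_{max}-U_J)$ are $O(\theta\mu)$.*
4. *If $J'\prec J$ and $d_{J'}\ge t+\sqrt\theta$, then both $lag_{J'}(t)$ and $LAG_{J'}(t)$ are at least $-O(\theta)U_J$.*

*Proof.* Choose $t\le x$ to maximize $LAG_K(t)-\mu(x-t)/2$. Then $LAG_K(t)\ge LAG_K(x)+\mu(x-t)/2$, and (6) gives $x-t=O(\theta)$.

Call a job $\preceq K$ *behind* if its lag at $t$ is positive. Consider such a job, with period $T$ and utilization $U$, and with $\ell$ and $s$ as in Lemma 5. If $s=0$, then (4) shows that its release time is a better choice than $t$. So $s>0$, and (5) gives $\ell>(\alpha-\theta^2)T$.

By (4) and (6),

$$c\ell\le T+\theta(d_K-t+\ell).$$

Also $T\le\ell+d_K-t$, and $c-1$ is bounded away from zero. Hence, uniformly over all jobs that are behind,

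$$T=O(1),\quad \ell=\alpha T+O(\theta),\quad lag(t)=O(\theta)U,\quad ms-c\mu\ell\le O(\theta^2\mu). \tag{7}$$

The jobs $\preceq K$ with deadlines before $t+\sqrt\theta$ form an initial segment of the priority order. By (6), their total lag is at most $\theta^{3/2}\mu$. So some job with deadline at least $t+\sqrt\theta$ is behind. Let $J$ be the one of highest priority, and let $Y$ be the total utilization of the lower-priority jobs that are behind.

Each of these jobs, and $J$ itself, has period at least $\sqrt\theta$. Each was therefore released by $t-\alpha\sqrt\theta/2$. It follows that

$$X_J(r_J,t)\ge Y\alpha\sqrt\theta/2 .$$

Applying (4) with $K=J$, and using (6) and (7), gives $LAG_J(t)+X_J(r_J,t)\le O(\theta\mu)$. On the other hand, (7) gives

$$0<LAG_K(t)\le LAG_J(t)+O(\theta)Y.$$

Together these imply $Y=O(\sqrt\theta\,\mu)$. Therefore $LAG_J(t)\ge(\lambda-o(1))\theta\mu$.

The jobs $J'\prec J$ with $d_{J'}\ge t+\sqrt\theta$ have nonpositive lags. Let their total lag be $-\Delta$. Then

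$$lag_J(t)-\Delta\ge LAG_J(t)-\theta^{3/2}\mu\ge(\lambda-o(1))\theta\mu. \tag{8}$$

Property 1 is part of (7). By (7) and (8), $\mu=O(U_J)$ and $\Delta=O(\theta)U_J$. Each such $J'$ also has $LAG_{J'}(t)\ge LAG_J(t)-lag_J(t)$. This proves Property 4.

Finally, use (4) with $K=J$ once more. All terms on its left are nonnegative, and $LAG_J(t)+(m-1)lag_J(t)\ge(m\lambda-o(1))\theta\mu$. With (6) and (7), this proves Property 2. In particular, $t-r_J$ is bounded away from zero. The right side of (4) is $O(\theta\mu)$, which gives the rest of Property 3. ∎

We next describe the limit obtained by iterating Lemma 6. Indices increase backward in time.

**Definition 5.** Let $a_0>a_1>\cdots$ tend to $-\infty$. *Stage $n$* is the interval $[a_{n+1},a_n)$. Its period, deadline and grid are

$$P_n=(a_n-a_{n+1})/\alpha,\qquad b_n=a_{n+1}+P_n,\qquad\Gamma_n=a_{n+1}+P_n\mathbb Z .$$

The sequence, together with a total preorder $\sqsubseteq$ on its indices, is an *$\alpha$-pattern* if the following hold for all $i$ and $n$.

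- **(A)** If $g\in\Gamma_i$ and $g<a_n$, then $g+P_i\le b_n$.
- **(B)** If $n\sqsubseteq i$, then $\Gamma_i=\Gamma_n$ or $a_n\in\Gamma_i$.

**Lemma 7.** *If $c_m(\alpha-)=1/\alpha$, then there is an $\alpha$-pattern with $P_n\ge m^{n+1}$ for all $n$. If $m\ge2$, it can be chosen with $n\sqsubseteq i$ for all $n$ and $i$.*

*Proof.* Apply Lemma 6 to $(x,K,\lambda)=(0,K^*,1)$ to obtain $(t_0,J_0)$. Given $(t_n,J_n)$, apply it to $(r_{J_n},J_n,m^{n+1})$ to obtain $(t_{n+1},J_{n+1})$. Each fixed number of steps is possible for all small $\theta$.

Pass to a diagonal subsequence on which all $t_n$ and $T_{J_n}$ converge, and all ratios $U_{J_n}/U_{J_i}$ converge in $[0,\infty]$. Let $a_n=\lim t_n$. Then $r_{J_n}\to a_{n+1}$, $T_{J_n}\to P_n\ge m^{n+1}$ and $d_{J_n}\to b_n$. In particular, $a_n\to-\infty$.

Put $n\sqsubseteq i$ if $U_{J_n}/U_{J_i}$ has a finite limit. This is a total preorder. For $m\ge2$, Property 3 makes every such limit equal to 1.

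**Proof of (A).** Fix $i$ and consider the task of $J_i$. Its utilization is $\Omega(\mu)$. By Property 3 for $J_n$, the windows of its jobs $\preceq J_n$ cover all but $O(\theta)$ of $[r_{J_n},t_n)$. Its windows therefore cover all but $o(1)$ of any fixed bounded interval to the left of $a_0$.

These windows are disjoint, their length tends to $P_i$, and one of them tends to $[a_{i+1},b_i)$. Hence for each $g\in\Gamma_i$ with $g<a_0$, the task has a job whose window tends to $[g,g+P_i)$. If this interval overlaps stage $n$, the job must be $\preceq J_n$ for small $\theta$, so $g+P_i\le b_n$. If it lies before stage $n$, the inequality is immediate.

**Proof of (B).** Suppose that $n\sqsubseteq i$, $\Gamma_i\ne\Gamma_n$ and $a_n\notin\Gamma_i$. The task of $J_i$ has a job $J'$ whose limiting window contains $a_n$ in its interior. As above, $J'\preceq J_n$. The grids differ, so $J'\ne J_n$.

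Property 4 and $n\sqsubseteq i$ give $lag_{J'}(t_n)\ge-O(\theta)U_{J'}$. If $J'$ were finished, its lag would be $-U_{J'}(d_{J'}-t_n)=-\Omega(U_{J'})$. So $J'$ is unfinished. If it has suspended, (5) gives $t_n-r_{J'}\ge\alpha T_{J'}-O(\theta)$. Whether or not it has suspended, its term $ms-c\mu\ell$ is therefore at most $O(\theta\mu)$.

Apply (4) with $J=K=J'$. By (6) and Properties 3 and 4,

$$X_{J'}(r_{J'},t_n)\le O(\theta\mu)+O(\theta)U_{J_n}=O(\theta)U_{J_n}.$$

But $J_n$ has lower priority than $J'$, and its window overlaps $[r_{J'},t_n)$ in length $\Omega(1)$. Thus $X_{J'}(r_{J'},t_n)=\Omega(U_{J_n})$, a contradiction. ∎

### 4.3 The Splits That Admit a Pattern

**Lemma 8.** *If an $\alpha$-pattern exists, then $1/\beta$ is an integer. If its periods are unbounded, then $n\sqsubseteq i$ fails for some $n$ and $i$.*

*Proof.* We use three observations. First, (A) gives $b_{n+1}\le b_n$. Second, $a_n\in\Gamma_{n-1}\setminus\Gamma_n$, so consecutive stages have different grids. Third, (A) implies:

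- **(C)** If a point $g\in\Gamma_i$ lies in stage $n$, then $P_i\le P_n$. Equality requires $g=a_{n+1}$, and hence $\Gamma_i=\Gamma_n$.

**Case 1: there is no largest period.** Infinitely many $i$ satisfy $P_i>P_n$ for all $n<i$. For such $i$, (C) shows that $b_i$ is not in $[a_i,a_0)$, so $b_i\ge a_0$. By monotonicity, every $b_n$ lies in $[a_0,b_0]$. Hence $P_n=b_n-a_{n+1}\to\infty$ and

$$\beta P_{n+1}=b_{n+1}-a_{n+1}=P_n-(b_n-b_{n+1}).$$

So $P_{n+1}/P_n\to1/\beta$, and $\Gamma_n\ne\Gamma_{n+2}$ for large $n$.

For $n\ge1$, the point $a_n$ lies strictly between the consecutive points $a_{n+3}$ and $b_{n+2}$ of $\Gamma_{n+2}$. By (B), $n\sqsubseteq n+2$ fails for large $n$. This proves the second assertion.

It also gives $n+2\sqsubseteq n$, so $a_{n+2}\in\Gamma_n$. Since $a_{n+1}\in\Gamma_n$, the number $(a_{n+1}-a_{n+2})/P_n=\alpha P_{n+1}/P_n$ is an integer. So is its limit $\alpha/\beta=1/\beta-1$.

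**Case 2: there is a largest period.** Shift and scale time so that a stage of largest period has grid $\mathbb Z$. By (C), every integer $z<a_0$ starts a stage $[z,z+\alpha)$ with grid $\mathbb Z$. Call these the *main stages*. For $z+1<a_0$, the *gap* $[z+\alpha,z+1)$ is a union of consecutive stages.

**Case 2.1: some gap contains at least two stages.** Let $n$ and $n-1$ be its first two stages in time. Thus $a_{n+1}=z+\alpha$ and $a_n<a_{n-1}\le z+1$.

We have $\Gamma_n\ne\mathbb Z$ and $a_n\notin\mathbb Z$. By (B) and totality, $M\sqsubseteq n$ for every main stage $M$. By (B) again, $\Gamma_n$ contains $z+\alpha$ and $z-1+\alpha$. So $P_n=1/p$ for an integer $p$.

Now $b_n\ge b_{n+1}=z+1$. If equality holds, then $\beta=1/p$ and we are done. Suppose instead that $b_n>z+1$. Then $a_{n+1}<a_{n-1}<b_n$, so $a_{n-1}\notin\Gamma_n$. Hence $n\sqsubseteq n-1$, and by transitivity $M\sqsubseteq n-1$ for every main stage $M$.

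The grid $\Gamma_{n-1}$ contains $a_n$, so it is not $\mathbb Z$. By (B), it contains $z+\alpha$ and $z-1+\alpha$, so $P_{n-1}=1/p'$ for an integer $p'$. Since $a_n=z+\alpha+\alpha/p$, the number $\alpha/p$ is a multiple of $1/p'$. Then so is $\alpha$, and therefore $z+1\in\Gamma_{n-1}$.

But $b_{n-1}$ is the first point of $\Gamma_{n-1}$ after $a_n$. This gives $b_{n-1}\le z+1<b_n$, contrary to monotonicity.

**Case 2.2: every gap is a single stage.** Each such stage has period $P=\beta/\alpha$. For an integer $y\ge1$, take two gaps that are $y$ apart. By (B) and totality, either their grids agree or the right endpoint of one lies in the grid of the other. Thus one of $y$, $y+\beta$ and $y-\beta$ is a multiple of $P$.

With $\gamma=\alpha/\beta$, this says

$$y\gamma\equiv0,\ \alpha\ \text{ or }-\alpha\pmod1\qquad\text{for every }y\ge1 .$$

So $\gamma$ has order at most 3 in $\mathbb R/\mathbb Z$. Order 2 would force $\alpha=1/2$, but then $\gamma=1$. Order 3 would force $\alpha\in\{1/3,2/3\}$, but then $\gamma\in\{1/2,2\}$. Hence $\gamma$ is an integer, and so is $1/\beta=\gamma+1$. ∎

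We can now state when the coefficient of [1] is tight.

**Theorem 5.** *Let $m\ge1$ and $\alpha\in(0,1)$. Then $c_m(\alpha-)=1/\alpha$ if and only if $m=1$ and $1/(1-\alpha)$ is an integer. In every other case there is a $\kappa=\kappa(m,\alpha)>0$ such that GEDF meets all deadlines whenever all splits are at least $\alpha-\kappa$ and*
$$U_{sum}\le m-(m-1)U_{max}-(1/\alpha-\kappa)\,mV_{max}.$$

*Proof.* Let $m=1$ and $\alpha=1-1/k$ for an integer $k\ge2$. For $\alpha'$ slightly below $\alpha$, Theorems 1 and 3 give

$$\frac1\alpha=1+\frac1{k-1}=c_1^H(\alpha')\le c_1(\alpha')\le\frac1{\alpha'} .$$

Hence $c_1(\alpha-)=1/\alpha$.

Conversely, suppose that $c_m(\alpha-)=1/\alpha$. By Lemmas 7 and 8, $1/\beta$ is an integer. If $m\ge2$, the pattern of Lemma 7 has unbounded periods and satisfies $n\sqsubseteq i$ for all $n$ and $i$, contrary to Lemma 8. So $m=1$.

In all remaining cases $c_m(\alpha-)<1/\alpha$, and any sufficiently small $\kappa$ has the stated property. ∎

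## 5. Conclusion

We have examined how far the suspension term in the write-only test of Tong and Liu can be lowered. For harmonic periods, the factor $1/\alpha$ can be replaced by $1+1/\lfloor1/(1-\alpha)\rfloor$, which never exceeds 2. This value is exact on one processor, and the constant 2 is optimal for every processor count when splits are unrestricted. For arbitrary periods, the original factor is tight, as a limit from below, exactly on one processor and at the splits $1/2,2/3,3/4,\dots$.

Several quantities remain undetermined. The proof of Theorem 5 uses compactness and gives no numerical value for $\kappa$. It also does not settle the value of $c_1$ at the exceptional splits themselves. For $m\ge2$ and fixed $\alpha$, Theorem 4 leaves a gap. Finally, our lower bounds use small suspension ratios, so tests that are nonlinear in $V_{max}$ may do better when suspensions are long.
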